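# A Short Proof of Asymptotic Normality for Neural Network Sieve Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical inference with a fitted neural network requires a limiting distribution. The main theorem of Shen, Jiang, Sakhanenko and Lu (2019) provides one for the sum of the estimation errors of a least squares network with one hidden layer. Their proof rests on entropy integrals and on Alexander's inequality for empirical processes. We prove the theorem by rounding the network once, applying Hoeffding's inequality and expanding a square. The expansion contains a quadratic term that the original proof discards. When it is kept, it absorbs the empirical process. The same tools give consistency and rates of convergence. For part of the theorem's range, we also remove three of its four conditions.

*Keywords:* Sieve Estimation, Hoeffding's Inequality.

## 1. Introduction

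Neural networks are routine tools for prediction, but their use in hypothesis testing is less developed. One obstacle is that different weights can represent the same function. It is therefore convenient to study the fitted function itself, within the nonparametric regression model

$$
y_i=f_0(\boldsymbol x_i)+\epsilon_i,\qquad i=1,\dots,n.
$$

The design points are non-random, may depend on $n$, and lie in a compact set $\mathcal X\subset\mathbb R^d$. The function $f_0$ is continuous. The errors are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$.

Let $\varphi(z)=1/(1+e^{-z})$, and let $r_n,V_n,M_n\uparrow\infty$ with $V_n>4$. The neural network sieve is

$$
\mathcal F_{r_n}=\Big\{\alpha_0+\sum_{j=1}^{r_n}\alpha_j\varphi(\boldsymbol\gamma_j^T\boldsymbol x+\gamma_{0,j}):\ \sum_{j=0}^{r_n}|\alpha_j|\le V_n,\ \max_j\sum_{i=0}^d|\gamma_{i,j}|\le M_n\Big\}.
$$

With $\mathbb Q_n(f)=n^{-1}\sum_i(y_i-f(\boldsymbol x_i))^2$, an approximate sieve estimator is a random element $\hat f_n$ of $\mathcal F_{r_n}$ such that

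$$
\mathbb Q_n(\hat f_n)\le\inf_{f\in\mathcal F_{r_n}}\mathbb Q_n(f)+\mathcal O_p(\eta_n),\qquad \eta_n\to0. \tag{1.1}
$$

For random designs, White (1990) proved consistency of such estimators and Chen and Shen (1998) obtained rates. Shen (1997) developed a general method, based on local alternatives, for proving normality of functionals of sieve estimators. Shen, Jiang, Sakhanenko and Lu (2019), abbreviated SJSL below, applied it to $\mathcal F_{r_n}$. Their main result, Theorem 5.1, gives four conditions (C1)–(C4) under which

$$
\frac1{\sqrt n}\sum_{i=1}^n\big[\hat f_n(\boldsymbol x_i)-f_0(\boldsymbol x_i)\big]\xrightarrow{d}\mathcal N(0,\sigma^2). \tag{1.2}
$$

Later work treats a quasi-likelihood ratio test (Shen et al., 2022) and ReLU networks (Fabozzi et al., 2024). We know of no simplification of the proof of (1.2).

That proof controls an empirical process uniformly over a shrinking ball, using the chaining inequality of Alexander (1984) and a covering bound from Anthony and Bartlett (2009). It also invokes a consistency theorem, which needs symmetrization, a second chaining argument and universal approximation. We use the same local alternative but none of these tools. The proof reduces to two inequalities for $h=\hat f_n-f_0$:

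$$
|\text{mean residual}|+\|h\|_n^2\le\langle\epsilon,h\rangle+o_p(n^{-1/2}),
\qquad
\langle\epsilon,h\rangle\le\tfrac12\|h\|_n^2+o_p(n^{-1/2}).
$$

The first comes from expanding a square, and the second from a union bound.

The individual devices are known. Letting a quadratic term absorb the noise is the principle behind the offset complexity of Liang, Rakhlin and Sridharan (2015). Maximizing normalized noise over a single net appears in Schmidt-Hieber (2020). Counting sigmoid units by hyperplanes is standard; see, for example, Siegel and Xu (2021, Lemma 12). The truncation of the errors at $V_n$ is taken from SJSL.

Section 2 contains two elementary lemmas. Sections 3 and 4 deduce consistency and rates from them. Section 5 proves (1.2) and depends only on Section 2. The hypotheses of SJSL involve some conventions that are visible only in their proof. We spell these out in Section 5 and give a counterexample explaining them in the Appendix.

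*Notations:* A function is identified with its vector of values at the design points. We write $\langle f,g\rangle=n^{-1}\sum_if(\boldsymbol x_i)g(\boldsymbol x_i)$, $\|f\|_n^2=\langle f,f\rangle$ and $\iota\equiv1$. Throughout,

$$
h=\hat f_n-f_0,\qquad e=y-\hat f_n=\epsilon-h,\qquad H_n=r_n(d+2)\log(nr_nV_n).
$$

The symbol $\lesssim$ hides an absolute constant. The relation $X_n\le\mathcal O_p(a_n)$ means that the positive part of $X_n$ is $\mathcal O_p(a_n)$, and likewise for $o_p$. By the law of large numbers, $\|\epsilon\|_n\xrightarrow{p}\sigma$. References to statements of SJSL are to the arXiv version.

## 2. Discretization

We quote two classical facts.

* **Counting regions** (Buck, 1943). Any $K$ hyperplanes divide $\mathbb R^p$ into at most $\sum_{i\le p}\binom Ki\le(K+1)^p$ open regions. Hence $K$ affine inequalities $\ell_k\ge0$ have at most $(K+1)^p$ patterns of truth values. (Choose one point for each pattern and add a small positive constant to every $\ell_k$. The points then lie in distinct open regions.)
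* **Hoeffding's inequality** (Hoeffding, 1963). If the $X_i$ are independent, centered and confined to intervals of lengths $c_i$, then $\mathbb P(|\sum_iX_i|>t)\le2\exp(-2t^2/\sum_ic_i^2)$.

**Lemma 2.1.** *There is a non-random set $\mathcal G_n\subset\mathbb R^n$ with $\log|\mathcal G_n|\lesssim H_n$ such that every $f\in\mathcal F_{r_n}$ satisfies $\|f-g\|_n\le1/n$ for some $g\in\mathcal G_n$.*

*Proof.* Let $m=\lceil n(r_n+2)V_n\rceil$. Round the output of each hidden unit down to a multiple of $1/m$. Then round each $\alpha_j$ toward zero to a multiple of $V_n/m$. Each value of $f$ changes by at most $V_n/m+(r_n+1)V_n/m\le1/n$.

The $n$ rounded outputs of a unit are determined by which of the inequalities

$$
\boldsymbol\gamma^T\boldsymbol x_i+\gamma_0\ge\varphi^{-1}(k/m),\qquad 1\le i\le n,\quad 1\le k<m,
$$

hold. These are affine in $(\boldsymbol\gamma,\gamma_0)\in\mathbb R^{d+1}$, so there are at most $(nm)^{d+1}$ rounded units. Thus there are at most $(nm)^{r_n(d+1)}(2m+1)^{r_n+1}$ rounded networks. ∎

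The bound does not involve $M_n$, so the growth of the inner weights will be unrestricted. For the next lemma, put $\kappa(T)=(\mathbb E[\epsilon_1^2\mathbb I_{\{|\epsilon_1|>T\}}])^{1/2}$.

**Lemma 2.2.** *For any sequence $T_n>0$, there are nonnegative random variables $A_n=\mathcal O_p(T_n\sqrt{H_n/n})$ and $B_n=\mathcal O_p(\kappa(T_n))$ such that*

$$
|\langle\epsilon,f-f_0\rangle|\le(A_n+B_n)\|f-f_0\|_n+2\|\epsilon\|_n/n\qquad\text{for all }f\in\mathcal F_{r_n}.
$$

*Proof.* Let $W$ consist of the unit vectors $(g-f_0)/\|g-f_0\|_n$ with $g\in\mathcal G_n$, $g\ne f_0$. Let $Z=\max_{w\in W}|\langle\epsilon,w\rangle|$, so that $Z\le\|\epsilon\|_n$. For $f$ and $g$ as in Lemma 2.1,

$$
|\langle\epsilon,f-f_0\rangle|\le Z\|g-f_0\|_n+\|\epsilon\|_n/n\le Z\|f-f_0\|_n+2\|\epsilon\|_n/n.
$$

Let $\xi_i$ be $\epsilon_i\mathbb I_{\{|\epsilon_i|\le T_n\}}$ minus its mean. By the Cauchy–Schwarz inequality, $Z\le A_n+B_n$, where

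$$
A_n=\max_{w\in W}|\langle\xi,w\rangle|,\qquad B_n=\|\epsilon-\xi\|_n.
$$

Hoeffding's inequality gives $\mathbb P(A_n>t)\le2|\mathcal G_n|\exp(-nt^2/(2T_n^2))$, which proves the bound on $A_n$. Finally, $\mathbb E[B_n^2]=\operatorname{Var}[\epsilon_1\mathbb I_{\{|\epsilon_1|>T_n\}}]\le\kappa(T_n)^2$. ∎

## 3. Consistency

Let $a_n=\min_{f\in\mathcal F_{r_n}}\|f-f_0\|_n$. The parameters range over a compact set, so the minimum is attained at some $f_n^*$.

**Lemma 3.1.** *With $A_n$ and $B_n$ as in Lemma 2.2,*

$$
\|h\|_n\le a_n+2(A_n+B_n)+\mathcal O_p(\eta_n^{1/2}+n^{-1/2}).
$$

*Proof.* Put $S=A_n+B_n$. Comparing $\hat f_n$ with $f_n^*$ in (1.1) and applying Lemma 2.2 to both functions gives

$$
\|h\|_n^2\le a_n^2+2S(\|h\|_n+a_n)+\mathcal O_p(\eta_n+n^{-1}).
$$

Equivalently, $(\|h\|_n-S)^2\le(a_n+S)^2+\mathcal O_p(\eta_n+n^{-1})$. Take square roots. ∎

**Theorem 3.1.** *If $H_n=o(n)$, then $\|\hat f_n-f_0\|_n\xrightarrow{p}0$.*

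*Proof.* Finite sigmoid networks are uniformly dense in $C(\mathcal X)$ (Hornik, Stinchcombe and White, 1989), and each belongs to $\mathcal F_{r_n}$ for large $n$. Hence $a_n\to0$. With $T_n=(n/H_n)^{1/4}\to\infty$, both $A_n$ and $B_n$ are $o_p(1)$. ∎

**Remark 3.1.** Theorem 3.1 of SJSL assumes $r_nV_n^2\log(r_nV_n)=o(n)$. This implies $H_n=o(n)$, because $r_n\log n\le\sqrt n\log n+2r_n\log r_n$.

## 4. Rate of Convergence

**Theorem 4.1.** *For any sequence $T_n\ge1$,*

$$
\|\hat f_n-f_0\|_n=\mathcal O_p\big(a_n+\eta_n^{1/2}+T_n\sqrt{H_n/n}+\kappa(T_n)\big).
$$

*For sub-Gaussian errors, $\|\hat f_n-f_0\|_n=\mathcal O_p(a_n+\eta_n^{1/2}+\sqrt{H_n/n})$.*

*Proof.* The first claim follows from Lemma 3.1. For the second, take $\xi=\epsilon$ in the proof of Lemma 2.2. Then $B_n=0$, and the tail bound for $A_n$ holds with the sub-Gaussian parameter in place of $T_n$. ∎

**Remark 4.1.** Theorem 4.1 of SJSL asserts the second rate under finite variance alone, but some tail condition is needed. Take $d=1$, $x_i=i/n$, $f_0=0$, $\eta_n=0$, $r_n=\lceil\log n\rceil$, $V_n=n^{2/5}$ and $M_n=3n^2$. Let the errors be symmetric with $\mathbb P(|\epsilon_1|>t)=t^{-3}$ for $t\ge1$. The error $\epsilon_I$ of largest modulus has order $n^{1/3}$, so

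$$
g(x)=\epsilon_I\big[\varphi(n^2(x-x_I)+n/2)-\varphi(n^2(x-x_I)-n/2)\big]
$$

lies in the sieve with probability tending to one. On that event,

$$
\|\epsilon\|_n^2-2\|\epsilon\|_n\|\hat f_n\|_n\le\mathbb Q_n(\hat f_n)\le\mathbb Q_n(g)=\|\epsilon\|_n^2-\epsilon_I^2/n+o_p(1/n).
$$

Thus $\|\hat f_n\|_n$ has order at least $n^{-1/3}$, and is not $\mathcal O_p(n^{-1/2}\log n)$. This does not affect the next section, where the rate enters as a hypothesis.

## 5. Asymptotic Normality

As in SJSL, let $\rho_n>0$ satisfy $\rho_n\|h\|_n=\mathcal O_p(1)$, and suppose that $\mathbb E|\epsilon_1|^{2+\lambda}<\infty$ for some $\lambda>0$. Their first two conditions are

* **(C1)** $r_n(d+2)V_n\log[r_nV_n(d+2)]=o(n^{1/4})$;
* **(C2)** $n\rho_n^{-2}/V_n^\lambda=o(1)$.

Under these conditions, Lemma 2.2 takes the following form.

**Corollary 5.1.** *If (C1) and (C2) hold, then $\langle\epsilon,h\rangle\le\frac12\|h\|_n^2+o_p(n^{-1/2})$.*

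*Proof.* Lemma 2.2 with $T_n=V_n$ gives

$$
\langle\epsilon,h\rangle\le\tfrac12\|h\|_n^2+\tfrac12A_n^2+B_n\|h\|_n+\mathcal O_p(1/n).
$$

Put $q=r_n(d+2)V_n$. Separating the cases $q\le n^{1/8}$ and $q>n^{1/8}$, we obtain from (C1)

$$
V_n^2H_n\le q^2\log(nq)\lesssim n^{1/4}\log n+(q\log q)^2=o(n^{1/2}).
$$

Hence $A_n^2=o_p(n^{-1/2})$. Also $\kappa(V_n)^2\le V_n^{-\lambda}\mathbb E|\epsilon_1|^{2+\lambda}$, so (C2) gives $B_n\|h\|_n=\mathcal O_p(V_n^{-\lambda/2}\rho_n^{-1})=o_p(n^{-1/2})$. ∎

Let $\delta_n=\eta_n^{1/2}>0$ satisfy $\rho_n\delta_n=o(1)$. Let $\pi_{r_n}$ be any map assigning to a continuous function an approximant in $\mathcal F_{r_n}$. For $s=\pm1$, the local alternative and its approximation error are

$$
\tilde f_s(f)=(1-\delta_n)f+\delta_n(f_0+s\iota),\qquad b_s(f)=\pi_{r_n}\tilde f_s(f)-\tilde f_s(f).
$$

**Theorem 5.1 (Asymptotic Normality).** *Assume $\eta_n=o(n^{-1})$, (C1), (C2) and, for $s=\pm1$,*

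* **(C3)** $\|b_s(\hat f_n)\|_n=\mathcal O_p(\rho_n\delta_n^2)$;
* **(C4)** $\langle\epsilon,b_s(\hat f_n)\rangle=\mathcal O_p(\delta_n^2)$.

*Then $\|\hat f_n-f_0\|_n=o_p(n^{-1/4})$, and*

$$
\frac1{\sqrt n}\sum_{i=1}^n\big[\hat f_n(\boldsymbol x_i)-f_0(\boldsymbol x_i)\big]=\frac1{\sqrt n}\sum_{i=1}^n\epsilon_i+o_p(1)\xrightarrow{d}\mathcal N(0,\sigma^2).
$$

We first compare these hypotheses with the original ones. SJSL display (C3) and (C4) for $s=1$, as suprema over the networks with $\|f-f_0\|_n\le\rho_n^{-1}$. Their proof applies them as bounds on magnitude at $f=\hat f_n$, divides by $\delta_n$, and repeats the argument with $-\iota$. Our conditions are exactly what that proof uses, and we need no uniformity in $f$. Proposition A.1 shows that the conclusion can fail if $\delta_n=0$, if only $s=1$ is assumed, or if the conditions do not cover $\hat f_n$.

*Proof of Theorem 5.1.* For any $g\in\mathcal F_{r_n}$, possibly random, expanding $\mathbb Q_n(g)=\|e-(g-\hat f_n)\|_n^2$ in (1.1) gives

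$$
2\langle e,g-\hat f_n\rangle\le\|g-\hat f_n\|_n^2+\mathcal O_p(\eta_n). \tag{5.1}
$$

Since $0\in\mathcal F_{r_n}$, we also have $\|e\|_n\le\|y\|_n+o_p(1)$, and so $\|h\|_n=\mathcal O_p(1)$.

Take $g=\pi_{r_n}\tilde f_s(\hat f_n)$ and write $b_s=b_s(\hat f_n)$. Then

$$
g-\hat f_n=\delta_n(s\iota-h)+b_s.
$$

By (C3) and $\rho_n\delta_n=o(1)$, this vector has norm $\mathcal O_p(\delta_n)$. By (C3) and (C4),

$$
|\langle e,b_s\rangle|\le|\langle\epsilon,b_s\rangle|+\|h\|_n\|b_s\|_n=\mathcal O_p(\delta_n^2).
$$

Dividing (5.1) by $2\delta_n$ therefore yields

$$
s\langle e,\iota\rangle\le\langle e,h\rangle+\mathcal O_p(\delta_n)=\langle\epsilon,h\rangle-\|h\|_n^2+o_p(n^{-1/2}).
$$

This holds for both signs, so Corollary 5.1 gives

$$
|\langle e,\iota\rangle|+\tfrac12\|h\|_n^2=o_p(n^{-1/2}).
$$

Since $\langle h,\iota\rangle=\langle\epsilon,\iota\rangle-\langle e,\iota\rangle$, the central limit theorem completes the proof. ∎

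The studentized version, Theorem 5.2 of SJSL, is now immediate. Let $\hat\sigma_n^2=\mathbb Q_n(\hat f_n)$.

**Theorem 5.2 (Plug-in Statistic).** *Under the hypotheses of Theorem 5.1,*

$$
\frac1{\hat\sigma_n\sqrt n}\sum_{i=1}^n\big[\hat f_n(\boldsymbol x_i)-f_0(\boldsymbol x_i)\big]\xrightarrow{d}\mathcal N(0,1).
$$

*Proof.* We have $|\hat\sigma_n-\|\epsilon\|_n|\le\|h\|_n=o_p(1)$, so $\hat\sigma_n\xrightarrow{p}\sigma$. Apply Slutsky's theorem. ∎

When (C2) holds with $\lambda\le2$, a different competitor makes (C1), (C3), (C4) and even Section 2 unnecessary.

**Theorem 5.3.** *Assume only the model of Section 1, $0\le\eta_n=o(n^{-1})$ and $\sqrt n\|h\|_n/V_n\xrightarrow{p}0$. Then (1.2) holds. The last assumption is implied by (C2) with $\lambda\le2$.*

*Proof.* Let $t=\max(\eta_n^{1/2},1/n)$ and $g=(1-t/V_n)\hat f_n+st\iota$ for $s=\pm1$. For large $n$, the outer weights of $g$ have absolute sum at most $(1-t/V_n)V_n+t=V_n$, so $g\in\mathcal F_{r_n}$. Since $|\hat f_n|\le V_n$, we have $\|g-\hat f_n\|_n\le2t$. Thus (5.1) gives

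$$
|\langle e,\iota\rangle|\le\langle e,\hat f_n\rangle/V_n+\mathcal O_p(t).
$$

Moreover, $\langle\epsilon,f_0\rangle=\mathcal O_p(n^{-1/2})$ by Chebyshev's inequality, and so

$$
\langle e,\hat f_n\rangle=\langle\epsilon-h,f_0+h\rangle\le\langle\epsilon,f_0\rangle+(\|\epsilon\|_n+\|f_0\|_n)\|h\|_n=o_p(V_n/\sqrt n).
$$

Hence $\langle e,\iota\rangle=o_p(n^{-1/2})$, and (1.2) follows as before. Finally, (C2) gives $\sqrt n\|h\|_n=o_p(V_n^{\lambda/2})$, which proves the last claim. ∎

## 6. Discussion

The limit (1.2) holds because the mean residual is negligible. Near-optimality bounds the mean residual by $\langle\epsilon,h\rangle-\|h\|_n^2$ up to a small error. This difference can be bounded with a single net, which is why chaining and a preliminary consistency theorem are not needed. The proof of Theorem 5.1 uses the sieve only through Lemma 2.1 and the fact that it contains zero. It therefore applies to any other class with these two properties.

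SJSL point out that (C3) and (C4) are hard to verify. Theorems 4.1 and 5.3 give an explicit alternative: for sub-Gaussian errors, (1.2) holds whenever $\eta_n=o(n^{-1})$ and $na_n^2+H_n=o(V_n^2)$. The Appendix shows that (C3) and (C4) cannot simply be omitted when $\lambda=8$. We have not determined the largest $\lambda$ for which they can.

## Appendix

This appendix explains the conventions in (C3) and (C4). None of the proofs above depends on it. Here $\pi_{r_n}$ is a nearest-point map for $\|\cdot\|_n$, and the design changes with $n$.

**Proposition A.1.** *There is a model with $d=1$ and standard normal errors in which the exact least squares estimator satisfies $\sqrt n\langle h,\iota\rangle\xrightarrow{p}+\infty$. Each of the following can be arranged in this model, together with (C1), (C2), $\eta_n=o(n^{-1})$, $\rho_n\|h\|_n=\mathcal O_p(1)$ and $\rho_n\delta_n\to0$:*

1. *$\delta_n=0$, so that $b_{\pm1}$ vanish on the sieve.*
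2. *$\delta_n>0$, and $b_1$ vanishes on $\{f\in\mathcal F_{r_n}:\|f-f_0\|_n\le\rho_n^{-1}\}$, which contains $\hat f_n$ with probability tending to one.*
3. *$\delta_n>0$, and the set in (2) is empty.*

*Proof.* **The model.** Let $n$ be large, $r=r_n=\lfloor n^{1/8}\rfloor$ and $u=r^{-3/2}$. Distribute the observations as evenly as possible among equally spaced points $z_0<\dots<z_r$ in $(1/(r+1),1/r)$, chosen to depend only on $r$. Identify a function with its values $v=(v_0,\dots,v_r)$ at these points, and put $J_k(v)=v_k-v_{k-1}$. Define $v^*$ by

$$
v_0^*=-u/10,\qquad J_k(v^*)=\begin{cases}ru,&k\text{ even},\\-(r+1)u,&k\text{ odd}.\end{cases}
$$

Since $\max_k|v_k^*|=\mathcal O(r^{-1/2})$, linear interpolation gives a single continuous $f_0$ on $[0,1]$, with $f_0(0)=0$, that takes these values for every large $r$. Set

$$
N(v)=|v_0|+\sum_k|J_k(v)|,\qquad L(v)=-v_0+\sum_k(-1)^kJ_k(v)=:\langle\ell,v\rangle.
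$$

Then $L(\iota)=-1$ and $|L(v)|\le N(v)\le2\sum_k|v_k|\le3r\|v\|_n$. Together with the test vector $v_k=(-1)^k$, this gives $r\le\|\ell\|_n\le3r$. Also $N(v)=L(v)$ whenever $\|v-v^*\|_n\le u/(30r)$. Let

$$
V_n=L(v^*)-u/200\sim\sqrt r,\qquad \mathcal B=\{v:\|v-v^*\|_n\le u/(60r)\}.
$$

We claim that, if $M_n$ grows fast enough,

* (a) every $v$ with $N(v)\le V_n-n^{-2}$ lies in the sieve;
* (b) every $v\in\mathcal B$ that lies in the sieve has $L(v)\le V_n$.

**Proof of (a).** Interpolate $v$ by a constant and $r$ increasing sigmoids centered at the midpoints of the gaps. As their slopes tend to infinity, the interpolation matrix tends to an invertible triangular matrix. The coefficients therefore tend to $(v_0,J_1(v),\dots,J_r(v))$, uniformly on bounded sets. This vector has absolute sum $N(v)$.

**Proof of (b).** Absorb constant units into $\alpha_0$, which does not increase $\sum_j|\alpha_j|$. Every remaining unit is $G_j$ or $1-G_j$ for a logistic distribution function $G_j$. If $D$ indexes the units of the second kind, then

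$$
v=\alpha_0-\sum_{j\in D}\beta_j+\sum_j\beta_jG_j,\qquad|\alpha_0|+\sum_j|\beta_j|\le V_n.
$$

The sequence $k\mapsto J_k(G_j)$ is nonnegative and unimodal, with sum at most one. Let its maximum $m_j$ occur at $k(j)$. By unimodality, its alternating sum has modulus at most $m_j$.

On $\mathcal B$ we have $N(v-v^*)\le u/20$ and $|v_0|\le3u/20$. Hence

$$
V_n-u/5\le L(v)-|v_0|=\sum_k(-1)^kJ_k(v)\le\sum_j|\beta_j|m_j,
$$

so that $|\alpha_0|+\sum_j|\beta_j|(1-m_j)\le u/5$. Consequently,

$$
\sum_k\Big|J_k(v^*)-\sum_{j:k(j)=k}\beta_j\Big|\le\frac u{20}+2\sum_j|\beta_j|(1-m_j)\le\frac{9u}{20}.
$$

Every $|J_k(v^*)|$ exceeds $u$, so $j\mapsto k(j)$ is onto. There are at most $r$ units, so it is a bijection.

Evaluating $v$ at $z_0$, where $G_j(z_0)\le1-m_j$, gives $|\sum_{j\in D}\beta_j|\le3u/20+u/5$. Therefore $|\sum_{j\in D}J_{k(j)}(v^*)|\le4u/5$. This sum equals $u[ar-b(r+1)]$ for integers $0\le a,b<r$ with $a+b=|D|$. It must be zero, and coprimality forces $a=b=0$. Thus $D$ is empty. Since $N(\iota)=1$ and $N(G_j)\le1$, we get $L(v)=N(v)\le V_n$.

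**The bias.** Let $\bar y$ be the vector of mean responses at the $z_k$. Then $\hat f_n$ is a nearest point of the sieve to $\bar y$. We have $\|\bar y-v^*\|_n=\mathcal O_p(\sqrt{r/n})=o_p(u/r)$, so

$$
\Delta:=L(\bar y)-V_n=(1+o_p(1))u/200.
$$

The following statements hold with probability tending to one. The projection of $\bar y$ on the half-space $\{L\le V_n\}$ is $\bar v=\bar y-\Delta\ell/\|\ell\|_n^2$. By (a), $\bar v+n^{-2}\iota$ lies in the sieve, so

$$
\|\hat f_n-\bar y\|_n\le\|\bar v-\bar y\|_n+n^{-2}\le\Delta/r+n^{-2}.
$$

Hence $\hat f_n\in\mathcal B$, and (b) places it in the half-space. The projection inequality then gives

$$
\|\hat f_n-\bar v\|_n^2\le\|\hat f_n-\bar y\|_n^2-\|\bar v-\bar y\|_n^2\le n^{-2}.
$$

Since $\langle\ell,\iota\rangle=-1$,

$$
\langle h,\iota\rangle\ge\langle\epsilon,\iota\rangle+\frac{\Delta}{9r^2}-\frac1n.
$$

The middle term has order $r^{-7/2}\sim n^{-7/16}$, which proves the divergence.

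**The conditions.** Take $\rho_n=60r/u$. Condition (C1) holds because $rV_n\sim n^{3/16}$. Condition (C2) holds with $\lambda=8$ because $n\rho_n^{-2}=\mathcal O(r^3)$ and $V_n^8\sim r^4$. An exact minimizer satisfies (1.1) for every $\eta_n$, and $\eta_n=0$ gives (1).

For (2), take $\delta_n=1/n$. For any network $f\in\mathcal B$, (b) gives

$$
N(\tilde f_1(f))=L(\tilde f_1(f))\le V_n+\delta_n(u/200-1)\le V_n-n^{-2}.
$$

By (a), $b_1(f)$ vanishes at the design points.

For (3), keep $\delta_n=1/n$ and take $\rho_n=1000r/u$. By (b) and $\|\ell\|_n\le3r$, every network in the sieve is at distance at least $u/(600r)>\rho_n^{-1}$ from $f_0$. ∎

## References

Alexander, K. S. (1984). Probability inequalities for empirical processes and a law of the iterated logarithm. *Ann. Probab.* **12**, 1041–1067.

Anthony, M. and Bartlett, P. L. (2009). *Neural Network Learning: Theoretical Foundations.* Cambridge University Press.

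Buck, R. C. (1943). Partition of space. *Amer. Math. Monthly* **50**, 541–544.

Chen, X. and Shen, X. (1998). Sieve extremum estimates for weakly dependent data. *Econometrica* **66**, 289–314.

Fabozzi, F. J., Fallahgoul, H., Franstianto, V. and Loeper, G. (2024). Asymptotic properties of ReLU FFN sieve estimators. *Stud. Nonlinear Dyn. Econom.*, doi:10.1515/snde-2023-0072.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

Hornik, K., Stinchcombe, M. and White, H. (1989). Multilayer feedforward networks are universal approximators. *Neural Networks* **2**, 359–366.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Conference on Learning Theory.* arXiv:1502.06134.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* **48**, 1875–1897.

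Shen, Xiaotong (1997). On methods of sieves and penalization. *Ann. Statist.* **25**, 2555–2591.

Shen, Xiaoxi, Jiang, C., Sakhanenko, L. and Lu, Q. (2019). Asymptotic properties of neural network sieve estimators. arXiv:1906.00875. Journal version: *J. Nonparametr. Stat.* (2023), doi:10.1080/10485252.2023.2209218.

Shen, Xiaoxi, Jiang, C., Sakhanenko, L. and Lu, Q. (2022). A sieve quasi-likelihood ratio test for neural networks with applications to genetic association studies. arXiv:2212.08255.

Siegel, J. W. and Xu, J. (2021). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365.

White, H. (1990). Connectionist nonparametric regression: multilayer feedforward networks can learn arbitrary mappings. *Neural Networks* **3**, 535–549.
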